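\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tX}{\tilde X}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Residual Randomness in Reverse Markov Learning:\\ Optimal Rates for Bridging Processes with Independent Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse Markov learning (RML) samples a target distribution in $T$ random steps. \citet{shen2025} connect it to flow matching by arguing that the sampler becomes deterministic as $T$ grows. We determine how fast this can happen when the reverse conditionals are exact and the terminal state of the forward process is independent of the data. For every such process, the initial noise leaves unexplained at least a fraction $1-\cos^{2T}(\pi/2T)$ of the variance of the sample, and equality is attainable for Gaussian targets. When the process may depend on the target, we characterize the least unexplained variance up to universal constants for every target with finite second moment. The rate $O(1/T)$ is attainable if and only if a least action problem for incompressible flows has finite value. For two-point targets the optimal fraction is $(2+o(1))/\sqrt{\pi T}$, and asymptotically no target is worse. Finally, we consider processes on $\{-1,1\}^d$ that do not depend on the target. With $T=o(d/\log d)$ steps, each of them leaves almost all the variance of some target unexplained. One such process, with exponentially large states, is nearly deterministic for all targets once $T/d$ is large.
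\end{abstract}

\section{Introduction}

A generative model turns an initial noise vector, the seed, into a sample by a deterministic map or by a chain of random transitions. Flow matching \citep{lipman2023} is of the first kind. Its seed determines the sample, so the sampler can be inverted, or distilled by regressing samples on seeds. The price is discretization error. \citet{shen2025} proposed a method of the second kind, Reverse Markov Learning (RML). It takes an arbitrary forward process $X_0,\dots,X_T$ from data to noise and learns the law of each state given the next. If these laws are learned perfectly, the sampler is exact for every $T$. Related samplers were proposed by \citet{debortoli2025} and \citet{shaul2025}.

The two kinds of sampler can meet as $T\to\infty$. \citet[Theorem 4]{shen2025} derive flow matching as a limit of RML. Their proof states that the variance of the sample given the seed is $O(1/T)$, and they give this growing determinism as a reason why more steps ease learning. \citet{shaul2025} prove a local convergence statement for linear interpolation. Later analyses concern the law of the output: \citet{kim2025} treat Gaussian and Gaussian mixture targets, and \citet{huang2026} give finite-sample bounds. \citet{zhang2026} uses the conditional variance of the velocity of a bridge as a design diagnostic. We are not aware of a lower bound on the randomness of the sampler that holds across forward processes.

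Since RML leaves the forward process free, one may hope that a good design gives an exact sampler that is almost deterministic after a few steps. This paper shows how far such designs can go. Let $V$ be the expected variance of the sample given the seed. We assume exact reverse conditionals and a terminal state $X_T$ independent of $X_0$, and we prove the following.
\begin{itemize}
\item A universal bound: $V\ge\{1-\cos^{2T}(\pi/2T)\}\Var(X_0)\sim\pi^2\Var(X_0)/(4T)$. Equality is attainable for Gaussian targets, so the rate $1/T$ cannot be improved.
\item The optimal rate for each target: for $T\ge2$ and any target with finite second moment, the least $V$ lies between $1/2$ and $9$ times a penalized least action. It is $O(1/T)$ exactly when the target admits an incompressible flow of finite action with independent endpoints.
\item A square-root law for clusters: if the support splits into two separated parts, the optimal rate is $T^{-1/2}$. We find the sharp constant for two-point targets. For every target we also find the sharp constant for the probability that the seed fails to predict the sample.
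\item A dimension threshold: for a process on $\{-1,1\}^d$ chosen without knowledge of the target, order $d/\log d$ steps are necessary before the seed explains a constant fraction of the variance in the worst case. Order $d$ steps suffice.
\end{itemize}
The upper bounds in the second and third items use processes that depend on the target, and the one in the fourth uses states of dimension $2^d$. They establish sharpness and are not proposed as algorithms.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:general} treats general targets, Section~\ref{sec:clusters} clustered targets, and Section~\ref{sec:oblivious} processes that do not depend on the target. Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\section{Preliminaries and Motivations}\label{sec:prelim}

\subsection{Bridging Processes and Reverse Markov Sampling}

Let $p$ be a target distribution on $\R^d$. We omit covariates, since the results can be applied conditionally on them. A bridging process is a sequence $X_0,\dots,X_T$ with $X_0\sim p$, whose other states take values in arbitrary standard Borel spaces. It need not be Markov.

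The reverse Markov sampler draws the seed $\tX_T$ from the law of $X_T$. For $t=T,\dots,1$, it then draws $\tX_{t-1}$ from the conditional law of $X_{t-1}$ given $X_t=\tX_t$. By induction \citep[Theorem 1]{shen2025},
\begin{equation}\label{eq:pairs}
(\tX_{t-1},\tX_t)\overset{d}{=}(X_{t-1},X_t),\qquad t=1,\dots,T.
\end{equation}
Making a process Markov at finitely many times in this way was also studied by \citet{boubel2022}.

\begin{definition}
A bridging process has \emph{independent endpoints} if $X_T$ is independent of $X_0$. It is \emph{oblivious} if the law of $(X_1,\dots,X_T)$ given $X_0=x$ is specified without reference to $p$, and the law of $X_T$ given $X_0=x$ is the same for all $x$.
\end{definition}

Oblivious processes have independent endpoints. With independently drawn noise, the diffusion, interpolation, pooling, coordinate-dropping and X processes of \citet{shen2025} are all oblivious. Some restriction is needed: if $X_1$ is coupled to $X_0$ by a transport map, one step is already deterministic.

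The law of the seed plays no role. We can write $X_T=g(\xi)$ for a measurable $g$ and a standard Gaussian $\xi$, drawn conditionally independently of the other states given $X_T$. Using $\xi$ as the seed changes none of the quantities below.

\subsection{Residual Variance}

For a random vector $Y$, write $\Var(Y)=\E\|Y-\E Y\|^2$.

\begin{definition}
For a scalar or vector-valued $F\in L^2(p)$, the \emph{residual variance} of $F$ is
\[
v(F)=\E\big\|F(\tX_0)-\E[F(\tX_0)\mid\tX_T]\big\|^2 .
\]
If $p$ has finite second moment, let $V=v(\mathrm{id})$, and let $V_T(p)$ be the infimum of $V$ over all $T$-step bridging processes with independent endpoints.
\end{definition}

Thus $V=\min_\psi\E\|\tX_0-\psi(\tX_T)\|^2$. It is the least error with which any function of the seed, such as an ODE solver or a distilled network, can track the sampler.

If the forward process is Markov, the sampler reproduces its joint law, and independent endpoints give $V=\Var(X_0)$. So all dependence between seed and sample is created by making a non-Markov process Markov. The next lemma moves the problem back to the forward process.

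\begin{lemma}\label{lem:mart}
Let $f_0=F$, $f_t(y)=\E[F(\tX_0)\mid\tX_t=y]$ and $M_t=f_t(X_t)$. Then $M_t=\E[M_{t-1}\mid X_t]$, and
\[
\sum_{r=1}^t\E\|M_r-M_{r-1}\|^2=\E\|F(\tX_0)-f_t(\tX_t)\|^2\le v(F),
\]
with equality at $t=T$. If the endpoints are independent, so are $M_0$ and $M_T$.
\end{lemma}

The sequence $M_t$ must therefore travel between two independent points, while its squared increments add up to only $v(F)$. This tension drives the lower bounds of the next two sections, much as in the method of canonical paths \citep{diaconis1991}.

\section{Residual Variance for General Targets}\label{sec:general}

\subsection{A Universal Lower Bound}

\begin{theorem}\label{thm:zeno}
For every $T$-step bridging process with independent endpoints and every $F\in L^2(p)$,
\[
v(F)\ge\Big\{1-\cos^{2T}\frac{\pi}{2T}\Big\}\Var F(X_0).
\]
If $p$ is a centered Gaussian, equality holds for $F=\mathrm{id}$ and $X_t=\cos(\frac{\pi t}{2T})X_0+\sin(\frac{\pi t}{2T})Z$, where $Z\sim p$ is independent of $X_0$.
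\end{theorem}

Equivalently, the maximal correlation between seed and sample is at most $\cos^T(\pi/2T)$. This product is familiar from the quantum Zeno effect, where $T$ projections rotate a state through a right angle \citep{aharonov1980}.

For $p=\mathcal N(0,I_d)$, the optimal process is a rescaled linear interpolation on a nonuniform time grid. On the uniform grid, $X_t$ has angle $\arctan\{s/(1-s)\}$ at $s=t/T$, which gives
\[
\frac{TV}{d}\to\int_0^1\frac{ds}{\{s^2+(1-s)^2\}^2}=1+\frac\pi2\approx2.57 .
\]
The optimum is $\pi^2/4\approx2.47$. For this target, no redesign with independent endpoints can asymptotically gain more than about four percent over linear interpolation.

\subsection{Relation to Incompressible Flows}

In the following definition, $\gamma:[0,1]\to\R^d$ ranges over random absolutely continuous paths with $\gamma_0$ independent of $\gamma_1$, and $W_2$ is the Wasserstein-2 distance.

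\begin{definition}
The \emph{least action} and the \emph{penalized least action} of $p$ are
\begin{align*}
\mathcal A(p)&=\inf\Big\{\int_0^1\E\|\dot\gamma_s\|^2ds:\ \gamma_s\sim p\text{ for all }s\Big\},\\
\mathcal B_T(p)&=\inf_\gamma\int_0^1\Big\{W_2^2(\mathrm{Law}(\gamma_s),p)+\frac1T\,\E\|\dot\gamma_s\|^2\Big\}ds ,
\end{align*}
where $\inf\emptyset=\infty$.
\end{definition}

The first quantity is the least action problem of \citet{brenier1989} for generalized incompressible flows, with $p$ in place of Lebesgue measure and the product coupling at the endpoints. The second penalizes compression, as in \citet{merigot2016}. Neither refers to a sampler.

\begin{theorem}\label{thm:action}
Let $p$ have finite second moment. For every $T\ge2$,
\[
\tfrac12\,\mathcal B_T(p)\le V_T(p)\le 9\,\mathcal B_T(p).
\]
Moreover,
\[
\mathcal A(p)\le\liminf_{T\to\infty}T\,V_T(p)\le\limsup_{T\to\infty}T\,V_T(p)\le4\,\mathcal A(p).
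\]
In particular, $V_T(p)=O(1/T)$ if and only if $\mathcal A(p)<\infty$.
\end{theorem}

The constants do not depend on the dimension or on $p$. If $p$ is the image of a standard Gaussian under a $C^1$ map $g$, applying $g$ to the Gaussian rotation gives $\mathcal A(p)\le\frac{\pi^2}{4}\E\|\nabla g\|_F^2$. If the support of $p$ is disconnected, then $\mathcal A(p)=\infty$, because a continuous path with marginals $p$ cannot leave the support.

\section{Analysis for Discrete and Clustered Targets}\label{sec:clusters}

Discrete features of the sample, such as the mode to which it belongs, obey a slower law.

\begin{theorem}\label{thm:sqrt}
There is a universal sequence $\varepsilon_T\to0$ such that the following holds for every target $p$. Let $X$ and $X'$ be independent draws from $p$.
\begin{itemize}
\item[(a)] For every $T$-step bridging process with independent endpoints, every Borel set $A$ and every measurable $\psi$,
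\begin{align}
v(\one_A)&\ge\max\Big\{\frac{2}{1+3\sqrt T},\ \frac{2(1-\varepsilon_T)}{\sqrt{\pi T}}\Big\}\,p(A)\{1-p(A)\},\label{eq:event}\\
\PP\{\tX_0\ne\psi(\tX_T)\}&\ge(1-\varepsilon_T)\sqrt{\frac{2}{\pi T}}\ \PP(X\neq X').\label{eq:pred}
\end{align}
\item[(b)] There are a $T$-step bridging process with independent endpoints, depending on $p$, and a map $\psi$ such that, for all $F\in L^2(p)$,
\[
v(F)\le\frac{2(1+\varepsilon_T)}{\sqrt{\pi T}}\Var F(X),\qquad
\PP\{\tX_0\ne\psi(\tX_T)\}\le(1+\varepsilon_T)\sqrt{\frac{2}{\pi T}}\ \PP(X\neq X').
\]
\end{itemize}
\end{theorem}

The proof of (a) adapts the maximal variation bound for martingales of \citet{mertens1977}. To get the sharp constants, it uses the Gaussian copula as a potential, a device from the study of noise stability \citep{mossel2015}.

Theorems~\ref{thm:zeno} and~\ref{thm:sqrt} give the full range of behavior for nondegenerate targets:
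\[
\frac{\pi^2-o(1)}{4T}\le\frac{V_T(p)}{\Var(X_0)}\le\frac{2+o(1)}{\sqrt{\pi T}} .
\]
Gaussians attain the left side. Two-point targets attain the right side, since on their support the identity is an affine function of an indicator.

\medskip
\noindent\textbf{Example I: separated clusters.}\quad Two conditionally independent samples $\tX_0,\tX_0'$ from one seed satisfy $V=\frac12\E\|\tX_0-\tX_0'\|^2$. They fall on different sides of $A$ with probability $2v(\one_A)$. If the support splits into two parts at distance $\Delta>0$ and $A$ is one of them, then $V\ge\Delta^2v(\one_A)$. Hence $V_T(p)$ is of order $T^{-1/2}$.

The hypotheses of \citet[Theorem 4]{shen2025} do not exclude such targets. For independent signs $X_0$ and $\varepsilon$, the bridge $(1-2s)_+^2X_0+(2s-1)_+^2\varepsilon$ has a velocity that is a uniformly continuous function of state and time. The $O(1/T)$ step in their proof therefore needs a further assumption. Theorem~\ref{thm:action} gives the condition on the target under which some process with independent endpoints achieves that rate.

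\medskip
\noindent\textbf{Example II: a Gaussian mixture.}\quad \citet[Section 6.2]{shen2025} compare forward processes on $\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$, illustrated with $\sigma=0.1$. Two samples of opposite sign are at distance at least $1$ unless one lies in $(-\frac12,\frac12)$. So every process with independent endpoints has
\[
V\ge v(\one_{(0,\infty)})-\PP(|X_0|<\tfrac12)\ge\frac{1}{2+6\sqrt T}-3\times10^{-7}.
\]
Although this target is smooth, the square-root law binds for every practical $T$.

\section{Forward Processes That Do Not Depend on the Target}\label{sec:oblivious}

The upper bounds so far are free of the dimension, but the processes behind Theorems~\ref{thm:action} and~\ref{thm:sqrt} use the target. For oblivious processes the dimension reappears. We work on $\{-1,1\}^d$, where $V\le d$.

\begin{theorem}\label{thm:oblivious}
Let $d\ge2$ and $T\ge1$. There is a universal constant $C$ such that the following holds.
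\begin{itemize}
\item[(a)] For every oblivious $T$-step process, there is a target on $\{-1,1\}^d$ for which
\[
V\ge d\,\Big\{1-C\Big(\frac{T\log d}{d}\Big)^{1/3}\Big\}.
\]
\item[(b)] There is an oblivious $T$-step process with states in $\R^{2^d}$ such that, for every target $p$ on $\{-1,1\}^d$,
\[
\PP\{\tX_0\ne\psi_p(\tX_T)\}\le5\Big(\frac{d+\log T}{T}\Big)^{1/4},\qquad
\psi_p(y)=\operatorname*{argmin}_{i:\,p_i>0}\frac{y_i}{p_i}.
\]
Here the coordinates of $y$ are indexed by the points of the cube, and $p_i=p(\{i\})$. In particular, $V\le20d\{(d+\log T)/T\}^{1/4}$.
\end{itemize}
\end{theorem}

Part (a) also applies to any oblivious process on $\R^d$, including linear interpolation with any schedule. For $T=o(d/\log d)$, no function of the seed tracks the sampler appreciably better than a constant does on the hard target. This target is a random codebook of hidden size, an idea used by \citet{xun2026} to bound the number of score queries in Gaussian diffusion. To cover every forward process, we combine it with information-spectrum estimates in the style of \citet{verdu1994}.

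In part (b), the deterministic limit $\psi_p$ is the Gumbel-max rule \citep{maddison2014}. It plays the role that the flow ODE plays for linear interpolation.

\section{Conclusion and Outlook}\label{sec:conclusion}

When the endpoints are independent, an exact finite-step sampler must retain some randomness. The least amount is of order $1/T$ for targets of finite action and of order $T^{-1/2}$ for separated clusters. Without knowledge of the target, a nearly linear number of steps in the dimension can be needed before the seed explains a constant fraction of the variance.

Some gaps remain. We do not know whether $TV_T(p)$ always converges, and our bounds on its limit points differ by a factor of four. The threshold in Theorem~\ref{thm:oblivious} is determined only up to a factor $\log d$, and we do not claim that the exponents $1/3$ and $1/4$ are sharp. We also leave open whether linear interpolation, whose states have dimension $d$, attains this threshold.

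\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
The Markov property gives $f_t(\tX_t)=\E[f_{t-1}(\tX_{t-1})\mid\tX_t]$. By \eqref{eq:pairs}, $M_t=\E[M_{t-1}\mid X_t]$. Hence
\[
\E\|M_r-M_{r-1}\|^2=\E\|M_{r-1}\|^2-\E\|M_r\|^2 .
\]
The sum over $r\le t$ equals $\E\|F(\tX_0)\|^2-\E\|f_t(\tX_t)\|^2=\E\|F(\tX_0)-f_t(\tX_t)\|^2$. It is nondecreasing in $t$ and equals $v(F)$ at $t=T$. Finally, $M_0$ and $M_T$ are functions of $X_0$ and $X_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeno}]
Center $F$, so that $v(F)=\|M_0\|_{L^2}^2-\|M_T\|_{L^2}^2$. If $M_T=0$ there is nothing to prove.

Otherwise all $M_t$ are nonzero, and each $M_t$ is an orthogonal projection of $M_{t-1}$ in $L^2$. Their angle $\theta_t\in[0,\pi/2)$ therefore satisfies $\|M_t\|_{L^2}=\cos\theta_t\,\|M_{t-1}\|_{L^2}$. Since $M_0$ and $M_T$ are centered and independent, they are orthogonal. The triangle inequality on the unit sphere gives $\sum_t\theta_t\ge\pi/2$. As $\log\cos$ is concave and decreasing, $\prod_t\cos\theta_t\le\cos^T(\pi/2T)$, which proves the bound.

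For the Gaussian process, $\E[X_{t-1}\mid X_t]=\cos(\pi/2T)X_t$. Thus $M_T=\cos^T(\pi/2T)Z$, and equality holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:action}]
\emph{Lower bounds.} Take $F=\mathrm{id}$, and let $\gamma$ interpolate linearly between the points $\gamma_{t/T}=M_t$. By Lemma~\ref{lem:mart}, its endpoints are independent and $\int_0^1\E\|\dot\gamma_s\|^2ds=TV$.

By \eqref{eq:pairs}, each $\gamma_s$ has the law of a convex combination of $f_{t-1}(\tX_{t-1})$ and $f_t(\tX_t)$ for some $t$. Both are within $\sqrt V$ of $\tX_0\sim p$ in $L^2$. Hence $W_2^2(\mathrm{Law}(\gamma_s),p)\le V$ for every $s$, and $\mathcal B_T(p)\le2V$.

Suppose $a_*=\liminf TV_T(p)<\infty$, and choose processes along a subsequence with $TV\to a_*$. The associated paths have $\gamma_0\sim p$ and bounded expected action, so their laws are tight in $C([0,1];\R^d)$. A limit point has independent endpoints. Its marginals all equal $p$, since $V\to0$. Its expected action is at most $a_*$ by lower semicontinuity. Thus $\mathcal A(p)\le a_*$.

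\emph{Upper bounds.} Let $\gamma$ have independent endpoints, with
\[
a=\int_0^1\E\|\dot\gamma_s\|^2ds<\infty,\qquad b=\int_0^1W_2^2(\mathrm{Law}(\gamma_s),p)\,ds<\infty .
\]
We glue copies of $\gamma$ into a path $\Gamma$ on $\R$. Let $(\Gamma_k)_{k\in\mathbb Z}$ be independent, distributed as $\gamma_0$ for even $k$ and as $\gamma_1$ for odd $k$. Given these values, fill in the intervals $[k,k+1]$ independently. For even $k$ use the conditional law of $\gamma$ given its endpoints, and for odd $k$ use its time reversal.

The law of $\Gamma$ is invariant under $s\mapsto s+2$ and $s\mapsto-s$. So for an independent $U$, uniform on $[0,2]$, the process $Y_s=\Gamma_{U+s}$ is stationary and invariant under time reversal. It also satisfies $\E\|Y_h-Y_0\|^2\le h^2a$.

Given $U=u$, couple $X_0\sim p$ optimally to $\Gamma_u$, drawing $X_0$ from $\Gamma_u$ with fresh randomness. Optimal couplings can be chosen measurably in $u$ \citep[Corollary 5.22]{villani2009}. Then $X_0$ is independent of $U$, and $\E\|X_0-Y_0\|^2=b$. Put
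\[
h=\frac2{T-1},\qquad X_t=Y_{(t-1)h},\quad 1\le t\le T .
\]
Given $U=u$, the pair $(X_0,\Gamma_u)$ and the point $\Gamma_{u+2}$ depend on disjoint sets of independent variables. Since $X_0$ is also independent of $U$, it is independent of $X_T=Y_2$.

For $1\le t<T$, the pairs $(X_t,X_{t+1})$ have a common exchangeable law. Hence $\tX_T,\dots,\tX_1$ is a stationary reversible chain, and its transition operator $P$ is a self-adjoint contraction. The inequality $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$ gives the Markov type inequality of \citet{ball1992}:
\[
\E\|\tX_1-\tX_T\|^2=2\langle\mathrm{id},(I-P^{T-1})\mathrm{id}\rangle\le(T-1)\,\E\|Y_h-Y_0\|^2\le\frac{4a}{T-1}.
\]
Also $\E\|\tX_0-\tX_1\|^2=b$ by \eqref{eq:pairs}. Therefore
\[
V\le\E\|\tX_0-\tX_T\|^2\le\Big(\sqrt b+2\sqrt{\frac a{T-1}}\Big)^2\le9\Big(b+\frac aT\Big).
\]
Taking the infimum gives $V_T(p)\le9\mathcal B_T(p)$. Restricting to $b=0$ gives $V_T(p)\le4\mathcal A(p)/(T-1)$.
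\end{proof}

The sharp constants in Theorem~\ref{thm:sqrt}(a) need a one-step inequality. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. Fix $\theta=\Phi(b)\in(0,1)$, and put $G_\theta(f)=\min(f,\theta)-f\theta$. For $s\in(0,1)$, let $(Z_1,Z_2)$ be standard Gaussians with correlation $\sqrt s$. For $f\in[0,1]$ and $z=\Phi^{-1}(f)$, define
\[
u_s(f)=\PP(Z_1\le z,\ Z_2\le b)-f\theta,\qquad c_s(f)=\PP(Z_1\le z\mid Z_2=b).
\]
Then $u_s(0)=u_s(1)=0$ and $u_s\le G_\theta$.

Let $w=(b-\sqrt s\,z)/\sqrt{1-s}$. The density of $(Z_1,Z_2)$ at $(z,b)$ is $\phi(z)\phi(w)/\sqrt{1-s}$. This density is also the derivative of the joint distribution function with respect to the correlation. With primes denoting derivatives in $f$, we obtain
\[
u_s'=\Phi(w)-\theta,\quad
u_s''=-\sqrt{\frac s{1-s}}\,\frac{\phi(w)}{\phi(z)},\quad
\partial_su_s=\frac{\phi(z)\phi(w)}{2\sqrt{s(1-s)}},\quad
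c_s'=\frac{\phi(w)}{\phi(b)\sqrt{1-s}} .
\]
So $u_s$ is concave in $f$ and nondecreasing in $s$, and $\phi(b)^2(c_s')^2=2|u_s''|\,\partial_su_s$. By the arithmetic--geometric mean inequality, for all $h>0$ and $\Delta\in\R$,
\begin{equation}\label{eq:amgm}
\phi(b)\sqrt h\,c_s'\,|\Delta|\le\tfrac12|u_s''|\Delta^2+h\,\partial_su_s .
\end{equation}
For $f,g\in[0,1]$, write $D_s(g,f)=u_s(f)+u_s'(f)(g-f)-u_s(g)$. This is the integral of $|u_s''(x)|\,|g-x|$ over the segment between $f$ and $g$.

\begin{lemma}\label{lem:step}
Fix $\eta\in(0,1/4)$, and let $\chi_s$ be $c_s$ clipped to $[\eta,1-\eta]$. For all sufficiently small $h>0$, all $s\in[\eta,1-\eta-h]$ and all $f,g\in[0,1]$,
\[
(1-\eta)\,\phi(b)\sqrt h\,|\chi_s(g)-\chi_{s+h}(f)|\le D_s(g,f)+u_{s+h}(f)-u_s(f).
\]
\end{lemma}

\begin{proof}
Choose a compact interval $J\subset(0,1)$ such that, for every $s\in[\eta,1-\eta]$, $\chi_s=\eta$ to the left of $J$ and $\chi_s=1-\eta$ to its right. Let $J'\subset(0,1)$ be a compact interval containing $J$ in its interior. On $[\eta,1-\eta]\times J'$, the functions $c_s'$, $|u_s''|$ and $\partial_su_s$ are continuous and at least some $c_0>0$. On the same set, $|\partial_sc_s|\le C_0$.

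Choose $\kappa>0$ with $(1-\eta)(1+\kappa)(1+2\kappa)\le1$. Choose $\rho>0$ smaller than the distance from $J$ to the complement of $J'$. Take it also so small that each of the three functions varies by a factor of at most $1+\kappa$ on any subrectangle with sides at most $\rho$. Let $h\le\rho$. The right side of the claim is always nonnegative, and there are three cases.

If the segment between $f$ and $g$ misses $J$, the left side is zero.

If it meets $J$ and $|g-f|>\rho$, it contains an interval of length $\rho$ inside $J'$. Then $D_s(g,f)\ge c_0\rho^2/2$, while the left side is at most $\sqrt h$. The claim holds for small $h$.

If it meets $J$ and $|g-f|\le\rho$, it lies in $J'$. Let $Q$ be the right side of \eqref{eq:amgm} at $(s,f)$ with $\Delta=g-f$, so that $Q\ge c_0h$. The right side of the claim is at least $Q/(1+\kappa)$. Clipping is $1$-Lipschitz, so \eqref{eq:amgm} gives, for small $h$,
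\[
\phi(b)\sqrt h\,|\chi_s(g)-\chi_{s+h}(f)|\le(1+\kappa)Q+C_0h^{3/2}\le(1+2\kappa)Q .
\]
The claim follows from the choice of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(a)]
Take $F=\one_A$, and write $\alpha=p(A)$ and $v=v(\one_A)=\E[M_T(1-M_T)]$. Let $R\in[0,1]$ be any function of $M_T$. Since $M_0\in\{0,1\}$ is independent of $R$ and $\E M_T=\alpha$,
\begin{equation}\label{eq:flux}
\E|M_0-R|=\alpha+(1-2\alpha)\E R\ge2\alpha(1-\alpha)-\E|R-M_T| .
\end{equation}

\emph{The explicit bound.} Let $\chi(f)=3f^2-2f^3$. On $[0,1]$ it satisfies $\chi'(f)^2\le9f(1-f)$ and $|\chi(f)-f|\le f(1-f)$. For $\lambda\in[0,1]$, the point $N=M_t+\lambda(M_{t-1}-M_t)$ has conditional mean $M_t$ given $X_t$. By Jensen's inequality and Lemma~\ref{lem:mart},
\[
\E\chi'(N)^2\le9\,\E[M_t(1-M_t)]\le9v .
\]
Integrating over $\lambda$ and applying the Cauchy--Schwarz inequality twice gives
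\[
\E|M_0-\chi(M_T)|\le\sum_{t=1}^T\E|\chi(M_{t-1})-\chi(M_t)|\le3\sqrt v\sum_{t=1}^T\|M_t-M_{t-1}\|_{L^2}\le3v\sqrt T .
\]
By \eqref{eq:flux} with $R=\chi(M_T)$, we get $(1+3\sqrt T)v\ge2\alpha(1-\alpha)$.

\emph{The sharp bounds.} Fix $\theta$ and $\eta$, and put $h=(1-2\eta)/T$ and $s_t=\eta+th$. For large $T$, apply Lemma~\ref{lem:step} with $s=s_{t-1}$, $f=M_t$ and $g=M_{t-1}$, and take expectations. The linear term of $D_s$ has mean zero, so the right side becomes $\E u_{s_t}(M_t)-\E u_{s_{t-1}}(M_{t-1})$. Sum over $t$, and use $u_\eta(M_0)=0$ and $u_{1-\eta}\le G_\theta$. This gives
\[
(1-\eta)(1-2\eta)\,\phi(b)\sqrt h\ \E|M_0-R|\le\E G_\theta(M_T),\qquad R=\frac{\chi_{1-\eta}(M_T)-\eta}{1-2\eta}.
\]
As a function of $M_T$, the difference $R-M_T$ is Lipschitz and vanishes at $0$ and $1$. Hence $|R-M_T|\le C_{\eta,\theta}\,G_\theta(M_T)$, and \eqref{eq:flux} yields
\[
(1+C_{\eta,\theta}\sqrt h)\,\E G_\theta(M_T)\ge(1-\eta)(1-2\eta)^{3/2}\,\phi(b)\,\frac{2\alpha(1-\alpha)}{\sqrt T}.
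\]
Let $k_T(\theta)$ be the infimum of $\sqrt T\,\E G_\theta(M_T)/\{2\alpha(1-\alpha)\}$ over all targets, all sets with $0<\alpha<1$, and all $T$-step processes with independent endpoints. It is nonnegative and concave in $\theta$. Letting $T\to\infty$ and then $\eta\to0$ shows that
\[
\liminf_{T\to\infty}k_T(\theta)\ge\phi(\Phi^{-1}(\theta)).
\]
Since $f(1-f)=2\int_0^1G_\theta(f)\,d\theta$, we have $v\ge4\alpha(1-\alpha)T^{-1/2}\int_0^1k_T(\theta)\,d\theta$. By Fatou's lemma, the lower limit of this integral is at least $\int\phi^2=1/(2\sqrt\pi)$. This proves \eqref{eq:event}.

For \eqref{eq:pred}, let $A_1,\dots,A_m$ be a Borel partition of $\R^d$, and let $M_T^i$ correspond to $F=\one_{A_i}$. Every probability vector $(f_i)$ satisfies
\[
1-\max_if_i\ge\tfrac12\sum_i\min(f_i,1-f_i)=\sum_iG_{1/2}(f_i).
\]
Therefore
\[
\PP\{\tX_0\ne\psi(\tX_T)\}\ge1-\E\max_iM_T^i\ge\frac{2k_T(1/2)}{\sqrt T}\Big\{1-\sum_ip(A_i)^2\Big\}.
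\]
Along refining partitions that separate points, the term in braces increases to $\PP(X\neq X')$. Finally, $\liminf_T2k_T(1/2)\ge2\phi(0)=\sqrt{2/\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(b)]
It suffices to treat $T$ above a universal constant. For smaller $T$, take $X_1=\dots=X_T$ to be an independent copy of $X_0$ and enlarge $\varepsilon_T$. Put $n=T-1$, $\ell=\lceil T^{2/3}\rceil$ and $m=n-\ell>2\ell$.

\emph{The forward process.} Let $(\xi_j)_{j\in\mathbb Z}$ be i.i.d.\ from $p$. To the position $jm+i$, with $1\le i\le m$, assign the state
\[
\begin{cases}
(\xi_j,\xi_{j-1},i)& i\le\ell,\\
(\xi_j)&\ell<i\le m-\ell,\\
(\xi_j,\xi_{j+1},m+1-i)& i>m-\ell .
\end{cases}
\]
Let $U$ be independent and uniform on $\{1,\dots,m\}$. Put $X_0=\xi_0$, and for $t\ge1$ let $X_t$ be the state at position $U+t-1$. Positions beyond $m+\ell$ do not involve $\xi_0$, so the endpoints are independent.

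\emph{The reverse chain.} The sequence $X_1,\dots,X_T$ is stationary, and $X_0$ is the first entry of $X_1$. A state $(a,b,k)$ is equally likely to come from either end of a block, whatever the values of $a$ and $b$. Hence $\tX_T,\dots,\tX_1$ moves as follows.
\begin{itemize}
\item From $(a,b,k)$ it goes to $(a,b,k\pm1)$, with probability $1/2$ each. Here $(a,b,0)$ means $(b,a,1)$, and $(a,b,\ell+1)$ means $(a)$.
\item From $(a)$ it goes with probability $1/(m-2\ell)$ to $(a,b,\ell)$, where $b$ is a fresh draw from $p$. Otherwise it stays.
\end{itemize}
These moves do not depend on the values of the entries. We may therefore run the chain on distinct symbols and afterwards assign i.i.d.\ values from $p$ to the symbols.

Let $\psi$ return the first entry of the seed. Let $r_1$ be the probability that the output symbol differs from the first symbol of the seed. Let $r_2$ be the probability that two conditionally independent runs from one seed output different symbols. Then
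\[
\PP\{\tX_0\ne\psi(\tX_T)\}=r_1\,\PP(X\ne X'),\qquad v(F)=r_2\,\Var F(X).
\]

\emph{Comparison with a free walk.} Let $(S_j)$ be a simple random walk from $0$, and define an ideal run as follows. From the seed $(a)$, output $a$. From the seed $(a,b,k)$, output $a$ if $k-\frac12+S_n>0$ and $b$ otherwise. Couple the real run to the same walk until it first reaches a state with one entry. The two output symbols then agree unless one of two events occurs.

The first event is that the walk has range at least $\ell$. It has probability at most $2e^{-\ell^2/(8n)}$.

The second event is that the real run leaves a state $(a)$ for some $(a,b,\ell)$ and reaches $(b,a,1)$ before returning to $(a)$. By stationarity, the expected number of such departures is $n/m$. By the gambler's ruin formula, each reaches $(b,a,1)$ with probability at most $1/(\ell+1)$.

Both events therefore have probability $o(T^{-1/2})$.

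The seed has third entry $k$ with probability $2/m$, for each $1\le k\le\ell$. For ideal runs, the probabilities corresponding to $r_1$ and $r_2$ are thus at most
\[
\frac2m\sum_{k\ge1}\PP(S_n\ge k)=\frac{\E|S_n|}{m},\qquad
\frac4m\sum_{k\ge1}\PP(S_n\ge k)\,\PP(S_n<k)=\frac{\E|S_{2n}|}{m}.
\]
The second identity holds because the summand is invariant under $k\mapsto1-k$, and its sum over $\mathbb Z$ is $\E(S_n-S_n')_+$ for an independent copy $S_n'$. Since $\E|S_n|\sim\sqrt{2n/\pi}$ and $m\sim n\sim T$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}(a)]
We may assume $T\log d\le d$. Put $\Lambda=\lceil(T\log d)^{2/3}d^{1/3}\rceil\le d$. Draw $k$ uniformly from $\{1,\dots,\Lambda\}$, set $N=2^k$, and draw $x_1,\dots,x_N$ independently and uniformly from the cube. The target is the law of $x_I$, where $I$ is uniform on $\{1,\dots,N\}$. We bound the average of $V$ over this random target.

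Let $Q_t$ be the law of $X_t$ when $X_0$ is uniform on the cube. Let $L_t(x,\cdot)$ be the density of $X_t$ given $X_0=x$, with respect to $Q_t$. For a fixed codebook, the posterior probability of $I=i$ given $X_t=y$ is proportional to $L_t(x_i,y)$. Let $i_t(y)$ be a maximizer and $\pi_t(y)$ its posterior probability. Put
\[
e_t=\E\min\{\pi_t(X_t),1-\pi_t(X_t)\}.
\]

\emph{Step 1: predictability is controlled by the $e_t$.} Fix the codebook, and realize each reverse step in two stages. First draw an index $I_t$ from the posterior given $\tX_t$. Then draw $\tX_{t-1}$ from the law of $X_{t-1}$ given $I=I_t$ and $X_t=\tX_t$. In this way $\tX_0=x_{I_1}$. Moreover, for $1\le t<T$, both $(I_t,\tX_t)$ and $(I_{t+1},\tX_t)$ have the law of $(I,X_t)$.

Call $t$ decided if $\pi_t(\tX_t)>1/2$. The time $T$ is undecided, because its posterior is uniform and $N\ge2$. The probability that $t$ is decided and $I_t\neq I_{t+1}$ is at most $2\,\E[(1-\pi_t)\one\{\pi_t>1/2\}]$, since one of the two indices must then differ from $i_t(\tX_t)$. If this happens for no $t$, then $I_1=I_\tau$, where $\tau\ge1$ is the smallest undecided time.

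Let $j(\tX_T)$ be any guess of the index. Given $\tX_t$, the index $I_t$ is independent of $\tX_T$. So the probability that $t$ is undecided and $I_t=j(\tX_T)$ is at most $\E[\pi_t\one\{\pi_t\le1/2\}]$. A union bound over $t$ gives
\begin{equation}\label{eq:guess}
\E\max_iq_i\le2\sum_{t=1}^Te_t,\qquad q_i=\PP(I_1=i\mid\tX_T).
\end{equation}

\emph{Step 2: the $e_t$ are small on average.} Fix $N$ and average over the codebook. Let $L^*=\max_iL_t(x_i,X_t)$, and split into three ranges.
\begin{itemize}
\item The joint density of $(I,X_t)$ at $(i,y)$ is $L_t(x_i,y)/N$. Hence $\E[\pi_t\one\{L^*<N/\Lambda\}]\le1/\Lambda$.
\item For $i\ne I$, the point $x_i$ is independent of $X_t$, and $L_t(x_i,X_t)$ has mean $1$. By Markov's inequality and a union bound,
\[
\E[(1-\pi_t)\one\{L^*>N\Lambda\}]=\PP\{I\neq i_t(X_t),\,L^*>N\Lambda\}\le1/\Lambda .
\]
\item In the remaining range,
\[
\E[\pi_t\one\{N/\Lambda\le L^*\le N\Lambda\}]\le\PP\{N/\Lambda\le L_t(x_I,X_t)\le N\Lambda\}.
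\]
\end{itemize}
The law of $L_t(x_I,X_t)$ does not depend on $N$, because the process is oblivious and $x_I$ is uniform on the cube. Any number lies in at most $2\log_2\Lambda+1$ of the windows $[2^k/\Lambda,2^k\Lambda]$. Averaging over $k$, the mean of $e_t$ is at most $(2\log_2\Lambda+3)/\Lambda$.

\emph{Step 3: from indices to variance.} Let $\rho=\max\{0,\max_{i\ne j}\langle x_i,x_j\rangle\}$. The inner products are sub-Gaussian with variance proxy $d$, so $\E\rho\le\sqrt{2d\log(4^\Lambda)}\le2\sqrt{d\Lambda}$. We have $\|\tX_0\|^2=d$ and
\[
\|\E[\tX_0\mid\tX_T]\|^2=\Big\|\sum_iq_ix_i\Big\|^2\le d\max_iq_i+\rho .
\]
By \eqref{eq:guess} and Step 2, the average of $V/d$ is at least
\[
1-\frac{2T(2\log_2\Lambda+3)}{\Lambda}-2\sqrt{\frac\Lambda d}\ \ge\ 1-C\Big(\frac{T\log d}d\Big)^{1/3}.
\]
Some target has a value at least as large as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}(b)]
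Put
\[
K=2^d,\qquad\kappa=\sqrt{\frac{d+\log T}T},\qquad n=\lceil\kappa T\rceil,\qquad H=T+n,\qquad\lambda_m=e^{\kappa m}.
\]
We may assume $\kappa<1/25$, since the bound is otherwise trivial. Note that $\lambda_n\ge KT$.

\emph{The forward process.} Write $I=X_0$. Let $\xi\in\R^K$ have i.i.d.\ standard exponential coordinates, with joint law $Q$. Let $S$ be uniform on $\{1,\dots,H\}$, and take $\xi$, $S$ and $I$ independent. Put $X_T=\xi$. For $1\le t<T$, obtain $X_t$ from $\xi$ by dividing coordinate $I$ by $\lambda_{(S-t)_+}$. This process is oblivious. By \eqref{eq:pairs}, no coordinate increases along $\tX_T,\dots,\tX_1$.

\emph{The mean decrement.} Let $2\le t<T$. With respect to $Q$, the joint density of $(I,S,X_t)$ at $(i,s,y)$ is
\[
H^{-1}p_i\lambda_me^{-(\lambda_m-1)y_i},\qquad m=(s-t)_+ .
\]
Let $r_t(y)>0$ be the resulting density of $X_t$. In passing from $X_t$ to $X_{t-1}$, coordinate $I$ is multiplied by $e^{-\kappa}$ if $S\ge t$, and nothing changes otherwise. Since $(1-e^{-\kappa})\lambda_m=e^{-\kappa}(\lambda_{m+1}-\lambda_m)$, for $p_i>0$ we get
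\[
\frac{\E[y_i-X_{t-1,i}\mid X_t=y]}{p_i}
=\frac{e^{-\kappa}}{Hr_t(y)}\sum_{m=0}^{H-t}(\lambda_{m+1}-\lambda_m)\,y_i\,e^{-(\lambda_m-1)y_i}.
\]
The sum is a left Riemann sum of a decreasing function, and $H-t\ge n$. It is therefore at least
\[
\int_1^{\lambda_n}y_ie^{-(\lambda-1)y_i}\,d\lambda=1-e^{-(\lambda_n-1)y_i}\ge W(y),\qquad W(y)=1-\sum_{k}e^{-(\lambda_n-1)y_k}.
\]
The bound $W(y)$ does not depend on $i$, and $\int W\,dQ=1-K/\lambda_n\ge1-1/T$.

\emph{The predicted coordinate is nearly exhausted.} Let $J=\psi_p(\tX_T)$ and $R_t=\tX_{t,J}/p_J$. The variable $R_T$ is a minimum of independent exponentials whose rates sum to $1$, so $\E R_T=1$. Condition on $(\tX_T,\tX_t)$ and use the Markov property. Since $\tX_t$ has density $r_t$, we obtain
\[
\E[R_t-R_{t-1}]\ge\frac{e^{-\kappa}}H\,\E\frac{W(\tX_t)}{r_t(\tX_t)}\ge\frac{e^{-\kappa}(1-1/T)}H,\qquad 2\le t<T .
\]
Together with $R_{T-1}\le R_T$, this gives
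\[
\E R_1\le1-e^{-\kappa}\Big(1-\frac1T\Big)\frac{T-2}{T+n}\le\kappa+\frac1T+\frac{n+2}T\le6\kappa .
\]

\emph{Only the true coordinate can be nearly exhausted.} The pair $(\tX_0,\tX_1)$ has the law of $(I,X_1)$. Given $I$, the other coordinates of $X_1$ are standard exponentials. So for $x>0$, the probability that $\tX_{1,i}\le xp_i$ for some $i\ne\tX_0$ is at most $x$. If $\tX_0\ne J$, then either this event occurs or $R_1>x$. Hence
\[
\PP(\tX_0\ne J)\le x+\frac{6\kappa}x .
\]
Taking $x=\sqrt{6\kappa}$ gives the bound $5\sqrt\kappa$. The bound on $V$ follows because the cube has squared diameter $4d$.
\end{proof}

\end{document}
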